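\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\SK}{S^{\mathrm{Keyl}}}
\newcommand{\Dd}{\mathcal D_d}

\title{An Elementary Proof of the Optimality of Keyl's Rate\\ in Covariant Quantum State Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tomography protocol measures $n$ copies of a quantum state $\rho$ and reports an estimate. Its rate function records how fast the probability of reporting a wrong state $\sigma$ decays with $n$. Keyl conjectured that no consistent covariant protocol has a larger rate function than his own, and Grootveld, Maloney, Pollack and Wu proved this using Schur--Weyl duality. We give a self-contained proof, about a page long, that covers all $\sigma$ and $\rho$. Its two tools are the Cholesky factorization of $\rho$ and Jensen's inequality. It uses no representation theory, no concentration estimate and no theorem on quantum hypothesis testing. It also gives a bound at every finite $n$, with an error term independent of the dimension.
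\end{abstract}

\section{Introduction}

\subsection{Informal Overview}

An experimenter who holds $n$ copies of an unknown state $\rho$ on $\mathbb C^d$ can measure them jointly and announce an estimate. For finite $n$ the estimate may be badly wrong. Typically it lands near a given state $\sigma$ with probability roughly $e^{-nI(\sigma\|\rho)}$, and the exponent $I$ is called the \emph{rate function} of the protocol. How large can this exponent be?

Two requirements are natural. The protocol should be \emph{consistent}: its estimate converges in probability to the true state. It should also be \emph{covariant}: it prefers no basis. Keyl \cite[Theorem 3.2]{Key06} built such a protocol and found its rate function. In an orthonormal basis where $\sigma=\diag(x)$ with $x_1\ge\dots\ge x_d$, this rate is
\begin{equation}\label{eq:keyl}
\SK(\sigma\|\rho)=\sum_{k=1}^d x_k\log x_k-\sum_{k=1}^d(x_k-x_{k+1})\log\Delta_k(\rho),\qquad x_{d+1}:=0,
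\end{equation}
where $\Delta_k(\rho)$ is the determinant of the upper-left $k\times k$ block of $\rho$. Terms with a zero coefficient are omitted, and $-\log0=+\infty$. Keyl conjectured that this rate cannot be improved. Grootveld, Maloney, Pollack and Wu confirmed the conjecture.

\begin{theorem}[{\cite[Theorem 1.2]{GMPW26}}]\label{thm:intro}
Let $I$ be the rate function of a consistent covariant tomography protocol that obeys a large deviation principle. Then $I(\sigma\|\rho)\le\SK(\sigma\|\rho)$ for all states $\sigma$ and $\rho$.
\end{theorem}

The purpose of this paper is to prove Theorem~\ref{thm:intro} by elementary means. We obtain it as the limit of an inequality that holds for each $n$. Fix a ball centered at $\sigma$. Let $a$ and $b$ be the probabilities that a covariant protocol reports a state in this ball when the true state is $\sigma$ and $\rho$, respectively. We show that, whenever $a>0$,
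\begin{equation}\label{eq:intro}
a\log\frac1b\le n\,\SK(\sigma\|\rho)+\log2.
\end{equation}
Consistency sends $a$ to $1$, so $b$ cannot decay faster than Keyl's rate allows.

\subsection{Outline of Proof}

Write $\rho=LL^\dagger$ with $L$ lower triangular in the eigenbasis of $\sigma$, and put $\theta_k=|L_{kk}|^2$. Then \eqref{eq:keyl} is the classical relative entropy $\sum_kx_k\log(x_k/\theta_k)$. Let $T$ be the measurement operator for the event that the estimate lies in the ball. There are two steps.

\medskip\noindent\textbf{Step I: Replacing $\rho$ by a diagonal matrix.}
Label the product basis by words $w\in\{1,\dots,d\}^n$. By covariance, $T$ conserves the sum of the letters of a word. Every off-diagonal entry of $L$ increases that sum. So the off-diagonal entries cannot interfere with the diagonal ones, and deleting them cannot increase the probability:
\[
\Tr(T\rho^{\otimes n})\ge\Tr\bigl(T\diag(\theta)^{\otimes n}\bigr).
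\]

\noindent\textbf{Step II: A classical change of measure.}
Both $\sigma$ and $\diag(\theta)$ are diagonal, so only the numbers $\langle w|T|w\rangle\in[0,1]$ still matter. Jensen's inequality now gives \eqref{eq:intro}.

\subsection{Related work and discussion}

The closest work is the original proof \cite{GMPW26}. It first puts the protocol in a normal form in the Schur basis, using operator-valued densities (Theorem 3.5 there). It selects one Young diagram by means of dimension estimates and the concentration of Schur sampling (Lemmas 2.2, 2.3 and 6.2). It then separates typical from atypical weights in the selected module and estimates each kind (Lemmas 6.3 and 6.4).

We take two ideas from that proof. One is that the operator attached to a ball around $\sigma$ is invariant under diagonal unitaries. The other is that a Cholesky factor moves weights in only one direction; our Lemma~\ref{lem:diag} is a tensor-space version of their Lemma 6.3. Our contribution is to apply these ideas directly to $T$ and $\rho^{\otimes n}$, before any decomposition, and to read the result as a comparison with a classical product measure. The normal form, the choice of a Young diagram and the analysis of typical weights then all become unnecessary.

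A second route passes through quantum hypothesis testing. Hayashi and Fang \cite[Corollary 26]{HF26} show that $\SK$ is the Stein exponent for testing a state against the orbit of another under diagonal unitaries. They identify twirling with pinching and evaluate a regularized R\'enyi divergence; see also \cite{LCRTK24}. Formula \eqref{eq:keyl} then comes from a limit theorem of Audenaert and Datta \cite{AD15}, in which the ratios $\theta_k=\Delta_k/\Delta_{k-1}$ already appear. Ferrezuelo-Oteo, Vazquez-Vilar and Koch \cite[Corollary 1]{FVK26} build on \cite{HF26} to bound universal tests against full-rank alternatives. For full-rank states, Hayashi and Cheng \cite{HC26} find the Stein exponent of covariant measurements at each error tolerance, and show that it tends to $\SK$ as the tolerance vanishes. These papers determine exact testing exponents, which we do not attempt. For Theorem~\ref{thm:intro}, however, Step I removes the need for pinching, quantum R\'enyi divergences and their limits, and it requires no assumption on ranks.

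The rest of our argument is standard. Step II is the weak converse of the classical Chernoff--Stein lemma (see \cite[Section 11.8]{CT06}), proved by the easy half of the Donsker--Varadhan variational formula. Bounding an estimator by turning it into a test goes back to Bahadur \cite{Bah60}, and both \cite{Key06} and \cite{GMPW26} do so for tomography. The proof below quotes no result from any of these works. That $\SK$ is attained is Keyl's theorem; it is not part of Theorem~\ref{thm:intro}, and we do not reprove it.

Section~\ref{sec:prelim} rewrites Keyl's rate, Section~\ref{sec:framework} gives the definitions, and Section~\ref{sec:main} contains the proof. Appendix~\ref{app}, which the proof does not use, weakens the consistency assumption.

\subsection*{Notation}

\begin{itemize}
\item $\Dd$ is the set of density matrices on $\mathbb C^d$, and $F_\varepsilon(\sigma):=\{\tau\in\Dd:\|\tau-\sigma\|_1\le\varepsilon\}$.
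\item $[d]:=\{1,\dots,d\}$. For a word $w\in[d]^n$ and a vector $y\in\mathbb R^d$, we write $|w\rangle:=|w_1\rangle\otimes\dots\otimes|w_n\rangle$ and $y(w):=y_{w_1}\cdots y_{w_n}$.
\item Logarithms are natural.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Fix $\sigma,\rho\in\Dd$, and let $r$ be the rank of $\sigma$. From now on, matrices are written in an orthonormal basis in which $\sigma=\diag(x)$ with $x_1\ge\dots\ge x_d$. Any such basis will do.

Whether or not $\rho$ is invertible, it has a Cholesky factorization $\rho=LL^\dagger$ with $L$ lower triangular: take a QR decomposition $\rho^{1/2}=QR$ and put $L=R^\dagger$. Fix such an $L$ and set $\theta_k:=|L_{kk}|^2$. Then $\sum_k\theta_k\le\Tr(LL^\dagger)=1$.

\begin{lemma}[Keyl's rate as a classical relative entropy]\label{lem:rate}
If $\SK(\sigma\|\rho)<\infty$, then $\theta_1,\dots,\theta_r>0$ and
\[
\SK(\sigma\|\rho)=\sum_{k=1}^r x_k\log\frac{x_k}{\theta_k}.
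\]
\end{lemma}

\begin{proof}
Since $L$ is lower triangular, the upper-left $k\times k$ block of $\rho$ is $L_kL_k^\dagger$, where $L_k$ is the same block of $L$. Hence $\Delta_k(\rho)=\theta_1\cdots\theta_k$. As $x_r-x_{r+1}>0$, finiteness of \eqref{eq:keyl} forces $\Delta_r(\rho)>0$, so $\theta_1,\dots,\theta_r>0$. The terms with $k>r$ are absent from \eqref{eq:keyl}, and
\[
\sum_{k=1}^r(x_k-x_{k+1})\sum_{j=1}^k\log\theta_j=\sum_{j=1}^r x_j\log\theta_j.\qedhere
\]
\end{proof}

\section{Tomography protocols and the large deviation principle}\label{sec:framework}

The setting is that of \cite{GMPW26}.

\begin{definition}
A \emph{tomography protocol} is a sequence $\{E_n\}_{n\ge1}$, where $E_n$ is a positive-operator-valued measure on the Borel sets of $\Dd$, acting on $(\mathbb C^d)^{\otimes n}$, with $E_n(\Dd)=\mathbf 1$. When the true state is $\tau$, the estimate has law $\widehat\mu_n^\tau(A):=\Tr(E_n(A)\tau^{\otimes n})$. The protocol is
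\begin{itemize}
\item \emph{covariant} if $E_n(UAU^\dagger)=U^{\otimes n}E_n(A)(U^\dagger)^{\otimes n}$ for all $n$, all Borel sets $A$ and all unitaries $U$;
\item \emph{consistent} if $\widehat\mu_n^\tau(F_\varepsilon(\tau))\to1$ for all $\tau\in\Dd$ and all $\varepsilon>0$.
\end{itemize}
\end{definition}

\begin{definition}
The protocol obeys a \emph{large deviation principle} (LDP) with rate function $I$ if, for each $\tau\in\Dd$, the function $I(\cdot\|\tau):\Dd\to[0,\infty]$ is lower semicontinuous and
\begin{align}
\liminf_{n\to\infty}-\frac1n\log\widehat\mu_n^\tau(F)&\ge\inf_{\omega\in F}I(\omega\|\tau)&&\text{for all closed }F\subseteq\Dd,\label{eq:closed}\\
\limsup_{n\to\infty}-\frac1n\log\widehat\mu_n^\tau(O)&\le\inf_{\omega\in O}I(\omega\|\tau)&&\text{for all open }O\subseteq\Dd.\label{eq:open}
\end{align}
\end{definition}

\section{Optimality of Keyl's rate among covariant protocols}\label{sec:main}

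We now prove Theorem~\ref{thm:intro} together with its finite-sample form \eqref{eq:intro}. Both are trivial when $\SK(\sigma\|\rho)=\infty$, so we leave that case aside.

\begin{theorem}[Finite-sample and asymptotic converse]\label{thm:main}
Let $\{E_n\}$ be covariant, and let $\sigma,\rho\in\Dd$ satisfy $\SK(\sigma\|\rho)<\infty$. For all $n\ge1$ and $\varepsilon>0$ with $\widehat\mu_n^\sigma(F_\varepsilon(\sigma))>0$,
\begin{equation}\label{eq:finite}
-\frac1n\log\widehat\mu_n^\rho(F_\varepsilon(\sigma))\le\frac{\SK(\sigma\|\rho)+\frac1n\log2}{\widehat\mu_n^\sigma(F_\varepsilon(\sigma))}.
\end{equation}
If the protocol is also consistent and obeys an LDP with rate function $I$, then $I(\sigma\|\rho)\le\SK(\sigma\|\rho)$.
\end{theorem}

Each step of the outline is one lemma. For $|z|=1$, let $V_z$ be the unitary $\diag(z,z^2,\dots,z^d)$.

\begin{lemma}[Diagonal lower bound]\label{lem:diag}
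If $T\ge0$ commutes with $V_z^{\otimes n}$ for all $|z|=1$, then
\[
\Tr(T\rho^{\otimes n})\ge\sum_{w\in[d]^n}\theta(w)\,\langle w|T|w\rangle.
\]
\end{lemma}

\begin{proof}
Call $h(w):=w_1+\dots+w_n$ the height of $w$. Since $V_z^{\otimes n}|w\rangle=z^{h(w)}|w\rangle$, the hypothesis gives $\langle w|T|u\rangle=0$ whenever $h(u)\ne h(w)$.

Expand $L|k\rangle=L_{kk}|k\rangle+\sum_{j>k}L_{jk}|j\rangle$ in each tensor factor. This gives
\[
L^{\otimes n}|w\rangle=c_w|w\rangle+|\xi_w\rangle,\qquad|c_w|^2=\theta(w),
\]
where $|\xi_w\rangle$ is a linear combination of words of height strictly greater than $h(w)$. Thus $\langle w|T|\xi_w\rangle=0$, and
\[
\Tr(T\rho^{\otimes n})=\sum_w\langle w|(L^\dagger)^{\otimes n}\,T\,L^{\otimes n}|w\rangle=\sum_w\theta(w)\langle w|T|w\rangle+\sum_w\langle\xi_w|T|\xi_w\rangle.
\]
The last sum is nonnegative because $T\ge0$.
\end{proof}

\begin{lemma}[Change of measure]\label{lem:jensen}
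Let $p_w,q_w>0$ and $t_w\in[0,1]$ be indexed by a finite set, with $\sum_wp_w=1$ and $\sum_wq_w\le1$. If $a=\sum_wp_wt_w>0$ and $b\ge\sum_wq_wt_w$, then $b>0$ and
\[
a\log\frac1b\le\sum_wp_w\log\frac{p_w}{q_w}+\log2.
\]
\end{lemma}

\begin{proof}
Some $t_w$ is positive, so $b>0$. Convexity of $t\mapsto b^{-t}$ gives $b^{-t}\le(1-t)+t/b\le1+t/b$ on $[0,1]$. By Jensen's inequality,
\[
a\log\frac1b-\sum_wp_w\log\frac{p_w}{q_w}=\sum_wp_w\log\frac{q_wb^{-t_w}}{p_w}\le\log\sum_wq_wb^{-t_w}\le\log\sum_wq_w\Bigl(1+\frac{t_w}b\Bigr)\le\log2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $T:=E_n(F_\varepsilon(\sigma))$ and $t_w:=\langle w|T|w\rangle\in[0,1]$. Each $V_z$ commutes with $\sigma$, and the trace norm is unitarily invariant, so $V_zF_\varepsilon(\sigma)V_z^\dagger=F_\varepsilon(\sigma)$. By covariance, $T$ commutes with $V_z^{\otimes n}$. From $\sigma=\diag(x)$ and Lemma~\ref{lem:diag} we get
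\begin{equation}\label{eq:classical}
a:=\widehat\mu_n^\sigma(F_\varepsilon(\sigma))=\sum_{w\in[r]^n}x(w)\,t_w,\qquad
b:=\widehat\mu_n^\rho(F_\varepsilon(\sigma))\ge\sum_{w\in[r]^n}\theta(w)\,t_w.
\end{equation}
Take $p_w=x(w)$ and $q_w=\theta(w)$ on $[r]^n$. These weights have total mass $1$ and at most $1$, respectively. By Lemma~\ref{lem:rate} they are positive, and
\[
\sum_{w\in[r]^n}x(w)\log\frac{x(w)}{\theta(w)}=n\sum_{k=1}^rx_k\log\frac{x_k}{\theta_k}=n\,\SK(\sigma\|\rho).
\]
Lemma~\ref{lem:jensen} now gives \eqref{eq:intro}, which is \eqref{eq:finite}.

Suppose the protocol is consistent and obeys an LDP. For fixed $\varepsilon$, the denominator in \eqref{eq:finite} tends to $1$. So \eqref{eq:closed} yields
\[
\inf_{\omega\in F_\varepsilon(\sigma)}I(\omega\|\rho)\le\liminf_{n\to\infty}-\frac1n\log\widehat\mu_n^\rho(F_\varepsilon(\sigma))\le\SK(\sigma\|\rho).
\]
As $\varepsilon\downarrow0$, the left side tends to $I(\sigma\|\rho)$ by lower semicontinuity.
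\end{proof}

\appendix
\section{Weakening the consistency assumption}\label{app}

Under an LDP, consistency implies $I(\sigma\|\sigma)=0$, by \eqref{eq:closed} and lower semicontinuity. This consequence alone suffices if Jensen's inequality is replaced by H\"older's, as in the usual proof of the classical strong converse.

\begin{proposition}
Let a covariant protocol obey an LDP with rate function $I$, and suppose that $I(\sigma\|\sigma)=0$ for a given $\sigma\in\Dd$. Then $I(\sigma\|\rho)\le\SK(\sigma\|\rho)$ for all $\rho\in\Dd$.
\end{proposition}

\begin{proof}
Assume $\SK(\sigma\|\rho)<\infty$ and fix $\varepsilon,s>0$. Let $a_n,b_n$ be the probabilities in \eqref{eq:classical}, whose derivation used only covariance. Put $\varphi(s):=\log\sum_{k\le r}x_k^{1+s}\theta_k^{-s}$. H\"older's inequality and $t_w\le1$ give
\[
a_n=\sum_{w\in[r]^n}\bigl(\theta(w)t_w\bigr)^{\frac s{1+s}}\bigl(x(w)^{1+s}\theta(w)^{-s}t_w\bigr)^{\frac1{1+s}}\le b_n^{\frac s{1+s}}\,e^{\frac{n\varphi(s)}{1+s}}.
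\]
Applying \eqref{eq:open} with $\tau=\sigma$ to the open $\varepsilon$-ball around $\sigma$ shows that $\frac1n\log a_n\to0$. Hence $\limsup_n-\frac1n\log b_n\le\varphi(s)/s$. As before, \eqref{eq:closed} and the limit $\varepsilon\downarrow0$ give $I(\sigma\|\rho)\le\varphi(s)/s$. Finally let $s\downarrow0$. Since $\varphi(0)=0$, the bound tends to $\varphi'(0)$, which equals $\SK(\sigma\|\rho)$ by Lemma~\ref{lem:rate}.
\end{proof}

\end{document}
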